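\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\stirlingii}{\genfrac{\{}{\}}{0pt}{}}
\newcommand{\St}{\mathcal{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Freezing the Gains of Prescribed-Time Controllers with Linear Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gains of a prescribed-time controller blow up at the deadline $\tau$, and a common remedy is to freeze them shortly before it. This letter asks which pole placements survive freezing in the linear-decay controller of Shakouri and Assadian, whose nominal modes are powers $(\tau-t)^{\lambda_j}$. From order four on, some designs with arbitrarily fast decay become unstable no matter when they are frozen, which disproves a published theorem. The main result confines the frozen poles to an explicit sector whenever the exponents $\lambda_j$ lie deep enough in a given one. For a known input gain and positive real exponents, it shows that the frozen loop is stable if $\sum_j1/\lambda_j\leq0.6527\ldots$, and no larger constant works for all orders. If only a positive lower bound on the constant input gain is known, real exponents of at least $n+\sqrt{(n+1)(2n+1)/6}$ suffice at order $n$, and the slope $1+1/\sqrt3$ of this threshold is optimal.
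\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{ime-varying} feedback can bring an uncertain system to rest at a deadline $\tau$ chosen by the user, as shown by Song et al.\ \cite{song}. Shakouri and Assadian \cite{sa} gave a prescribed-time controller (PTC) under which the state is bounded by a linear function of the remaining time, a property they called triangular stability. Their gains are obtained by applying Stirling numbers to the coefficients of a stable polynomial. These gains diverge at $\tau$, which creates numerical difficulties and sensitivity to noise \cite{aldana}. It is therefore usual to stop their growth just before the deadline and keep the last values \cite{zhou,zhoushi}.

Freezing is useful only if the resulting time-invariant loop is stable. This holds by construction for designs that start from a stabilizing gain, such as those based on parametric Lyapunov equations \cite{zhou,zhoushi} or high-gain scaling \cite{chitour}. The general case was considered by Shakouri \cite[Theorem 3]{frozen}. That theorem asserts that every prescribed-time attractive linear system whose entries have finite or infinite limits in modulus is stable when frozen late enough. Abdel Aal et al.\ \cite{limits} recently described the error that freezing leaves at time $\tau$. It does not seem to have been asked how the frozen poles depend on the poles that the designer assigns.

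In this letter, we study that question for the controller of \cite{sa}. We show that the assertion of \cite{frozen} is false, and that in this family it first fails at order four. We then prove a sector bound for the frozen poles that holds at every order. It yields a stability condition with the best possible order-independent constant. We also treat an uncertain input gain when the assigned exponents are real.

The underlying problem is to locate the zeros of a polynomial after falling factorials are replaced by powers. Real-rootedness under such changes of basis was studied by Brenti \cite{brenti}, limiting zero distributions of real-rooted Stirling polynomials appear in \cite{jkm}, and sector theorems for other operators are given in \cite{cardon}. Here the zeros become nonreal. We control them by combining a Bernstein inequality in a de Branges space with von Neumann's inequality.

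\section{Preliminaries}

This section fixes the notation, the state bounds of interest, and the transform that links assigned and frozen poles.

\subsection{Notations}

The imaginary unit is $i$, and $\|\cdot\|$ is the Euclidean norm. The space of complex polynomials of degree less than $n$ is $\mathcal P_{n-1}$. We write $(\lambda)_m=\lambda(\lambda-1)\cdots(\lambda-m+1)$, with $(\lambda)_0=1$, and
\[
\Sigma(\theta)=\{z\neq0:|\arg z|<\theta\}.
\]
A polynomial is \emph{Hurwitz} if all its zeros have negative real part. It is \emph{unstable} if some zero has positive real part.

\subsection{Stability Notions}

The deadline $\tau>0$ is fixed. Constants may depend on it, as they do in the estimates of \cite{sa}. For $0\leq\varepsilon<\tau$, put
\[
\ell(t)=\max\{\tau-t,\varepsilon\}.
\]

\begin{definition}
Consider closed loops indexed by $\varepsilon$, with a persistent disturbance of size at most $\phi_0$, and the inequality
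\begin{equation}\label{eq:bound}
\|x(t)\|\leq C\,(\|x(0)\|+\phi_0)\,\ell(t).
\end{equation}
\begin{enumerate}
\item The \emph{triangular bound} holds if there is $C$ such that, for $\varepsilon=0$, all solutions satisfy \eqref{eq:bound} on $[0,\tau)$.
\item The \emph{truncated triangular bound} holds if there is one $C$ such that, for all sufficiently small $\varepsilon>0$, all solutions satisfy \eqref{eq:bound} on $[0,\infty)$.
\end{enumerate}
\end{definition}

For $\phi_0=0$, the first notion is triangular stability at the given $\tau$. The second is its counterpart for bounded gains.

\subsection{Stirling Transform}

Let $\St$ be the linear bijection on polynomials given by $\St[(\lambda)_m]=z^m$. Equivalently, $\St[\lambda^m]=\sum_j\stirlingii{m}{j}z^j$, with Stirling numbers of the second kind as coefficients. Testing on $(\lambda)_m$ gives the classical formula
\begin{equation}\label{eq:poisson}
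e^z\,\St[p](z)=\sum_{l=0}^\infty p(l)\frac{z^l}{l!}.
\end{equation}

\begin{lemma}\label{lem:factor}
If $p$ is monic of degree $n$ and $\St[p](z_0)=0$, then there is a monic $r$ of degree $n-1$ such that
\begin{equation}\label{eq:factor}
p(\lambda)=\lambda r(\lambda)-z_0\,r(\lambda+1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\lambda\,(\lambda-1)_m=(\lambda)_{m+1}$, every polynomial $Y$ satisfies $\St[\lambda Y(\lambda-1)]=z\St[Y]$. Choose $Y$ with $\St[Y]=\St[p]/(z-z_0)$ and put $r(\lambda)=Y(\lambda-1)$.
\end{IEEEproof}

\section{Main Results}

The plant is that of \cite{sa}:
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_j&=x_{j+1},\qquad j=1,\dots,n-1,\\
\dot x_n&=f(x,u,t)+\gamma g(t)u.
\end{aligned}
\end{equation}
Here $f$ and $g$ are continuous, $g$ is known and never zero, and $\gamma$ is constant.

\begin{assumption}\label{ass}
We have $|f(x,u,t)|\leq\phi\|x\|+\phi_0$ for some $\phi,\phi_0\geq0$, and $\gamma\geq\gamma_{\min}$ for a known $\gamma_{\min}>0$.
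\end{assumption}

For real gains $k_1,\dots,k_n$, consider the controller
\begin{equation}\label{eq:control}
u=-\frac1{\gamma_{\min}g(t)}\sum_{j=1}^n\frac{k_j\,x_j}{\ell(t)^{n-j+1}}.
\end{equation}
For $\varepsilon>0$ its gains are frozen at time $\tau-\varepsilon$. Define
\begin{align*}
p(\lambda)&=(\lambda)_n+\sum_{j=1}^n(-1)^{n-j+1}k_j(\lambda)_{j-1},\qquad q=\St[p],\\
\chi(s)&=s^n+k_ns^{n-1}+\dots+k_1=(-1)^nq(-s).
\end{align*}
We call the zeros $\lambda_1,\dots,\lambda_n$ of $p$ the \emph{exponents}. Any conjugation-invariant list of exponents can be assigned. In the nominal case $f=0$, $\gamma=\gamma_{\min}$, the functions $x_1=(\tau-t)^{\lambda_j}$ are solutions before freezing. After freezing, the poles are the zeros of $\chi$ divided by $\varepsilon$.

The PTC of \cite[Theorem 1]{sa} is specified by a Hurwitz companion matrix $E$ with last row $(c_1,\dots,c_n)$ and a number $\alpha>0$. Comparing coefficients shows that it is \eqref{eq:control} with $\varepsilon=0$ and $p(\lambda)=\det(\lambda\mathbb I_n+E/\alpha)$.

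For a general input gain, put $\rho=\gamma/\gamma_{\min}\geq1$. The effective gains are $\rho k_j$, so $p$ and $\chi$ become
\[
p_\rho=\rho p-(\rho-1)(\lambda)_n,\qquad \chi_\rho=\rho\chi-(\rho-1)s^n.
\]
The following routine estimate reduces the control problem to these polynomials. All proofs are in Section~\ref{sec:proof}.

\begin{proposition}\label{prop}
Let Assumption \ref{ass} hold, and let all zeros of $p_\rho$ have real part greater than $n$. Then \eqref{eq:plant}--\eqref{eq:control} has the following properties, with constants that may depend on $\tau$, $\phi$, $\rho$, and the gains.
\begin{enumerate}
\item The triangular bound holds, and for $\varepsilon=0$ the product $gu$ is bounded along each solution.
\item If $\chi_\rho$ is Hurwitz, the truncated triangular bound holds.
\item If $\chi_\rho$ is unstable and $f=0$, then for every $\varepsilon\in(0,\tau)$ almost every initial state gives an unbounded solution.
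\end{enumerate}
\end{proposition}

The first three theorems concern a known input gain, that is, $\rho=1$. To begin with, fast decay does not make freezing safe.

\begin{theorem}\label{th:fail}
If $n\leq3$ and all $\Re\lambda_j>n-1$, then $\chi$ is Hurwitz. For every $n\geq4$ and $L>0$, there are real gains such that all $\Re\lambda_j>L$ and $\chi$ is unstable.
\end{theorem}

The main result measures how much the Stirling transform can widen a sector.

\begin{theorem}\label{th:sector}
Fix $0<\theta<\pi/2$. For real gains with all exponents in $\Sigma(\theta)$, put
\begin{equation}\label{eq:delta}
d_j=\Re\lambda_j\sin\theta-\Im\lambda_j\cos\theta,\quad
\delta=\cos^2\frac\theta2\,\sum_{j=1}^n\frac1{d_j}.
\end{equation}
\begin{enumerate}
\item If $\delta\leq\frac\pi2\cos\theta$, all zeros of $q$ lie in $\Sigma(\theta+\delta)$. In particular, $\chi$ is Hurwitz whenever
\begin{equation}\label{eq:test}
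\theta+\delta\leq\pi/2.
\end{equation}
\item Let $0<\delta_0\leq\min\{\sin\theta,\frac\pi2\cos\theta\}$ and $\beta<\theta+\delta_0$. For every sufficiently large $n$, there are such gains with $\delta\leq\delta_0$ for which $q$ has a zero $z\ne0$ with $|\arg z|>\beta$.
\end{enumerate}
\end{theorem}

Here $d_j>0$ is the distance from $\lambda_j$ to the line $e^{i\theta}\mathbb R$. For real exponents, the best choice of $\theta$ is the solution $\theta_*=0.83171\ldots$ of $\theta_*+\sin\theta_*=\pi/2$. Put
\[
\sigma_*=4\sin^2(\theta_*/2)=0.65277\ldots.
\]

\begin{theorem}\label{th:real}
If the exponents are real and positive and
\begin{equation}\label{eq:harmonic}
\sum_{j=1}^n\frac1{\lambda_j}\leq\sigma_*,
\end{equation}
then $\chi$ is Hurwitz. For each $\sigma>\sigma_*$, the choice $\lambda_1=\dots=\lambda_n=n/\sigma$ makes $\chi$ unstable for all sufficiently large $n$.
\end{theorem}

The last theorem covers all input gains allowed by Assumption \ref{ass}.

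\begin{theorem}\label{th:robust}
Suppose that the exponents are real and
\begin{equation}\label{eq:robust}
\lambda_j\geq n+\sqrt{(n+1)(2n+1)/6},\qquad j=1,\dots,n.
\end{equation}
Then, for every $\rho\geq1$, the zeros of $p_\rho$ have real part greater than $n$ and $\chi_\rho$ is Hurwitz. Hence both triangular bounds hold under Assumption \ref{ass}.

Conversely, fix $1\leq c<1+1/\sqrt3$ and let all exponents equal $cn$. For every sufficiently large $n$, there is $\rho>1$ such that $\chi_\rho$ is unstable.
\end{theorem}

\begin{remark}
Let all exponents equal $cn$. The nominal loop is triangularly stable for $c>1$. It is stable after freezing, at every order, exactly when $c\geq1/\sigma_*=1.5319\ldots$. Thus freezing can fail even when no assigned mode oscillates. Allowing every $\gamma\geq\gamma_{\min}$ raises the large-order threshold only to $1+1/\sqrt3=1.5773\ldots$.
\end{remark}

\begin{remark}
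In the parameters of \cite{sa}, $\delta$ is proportional to $\alpha$. So \eqref{eq:test} gives an explicit range of $\alpha$ for every Hurwitz $E$. If $n\geq2$ and $E$ has real eigenvalues, \eqref{eq:harmonic} reads $\alpha c_2/c_1\leq\sigma_*$.
\end{remark}

\begin{remark}
For each $\theta\in(\theta_*,\pi/2)$, item 2 of Theorem \ref{th:sector} shows that $\pi/2$ in \eqref{eq:test} cannot be replaced by a larger number. That theorem does not assume $\Re\lambda_j>n$, and its extremal examples need not have this property.
\end{remark}

Two fourth-order designs, listed in Table \ref{tab}, illustrate the results.

\begin{table}[h]
\centering
\caption{Two triangularly stable designs of order four.}\label{tab}
\begin{tabular}{l|rrrr|l}
\hline
Exponents&$k_1$&$k_2$&$k_3$&$k_4$&$\chi$\\
\hline
$5\pm30i$, each twice&855625&16569&1897&14&unstable\\
$7$, four times&2401&1105&217&22&Hurwitz\\
\hline
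\end{tabular}
\end{table}

\begin{example}
Take $f=0$, $g=\gamma=\gamma_{\min}=1$, and the first row of Table \ref{tab}. For every $\tau$, Proposition \ref{prop} shows that the unfrozen loop converges at $\tau$ with a bounded input. Each entry of its matrix is constant or tends to infinity in modulus. However, the third Hurwitz determinant of $\chi$ is
\[
k_4k_3k_2-k_2^2-k_4^2k_1=-2194759.
\]
So the frozen loop is unstable for every freezing time. This contradicts Theorem 3 and Corollary 3 of \cite{frozen} (arXiv numbering). The proof there concludes that $\dot P(t)$ is eventually positive definite because $v^T\dot P(t)v\to\infty$ for each fixed $v$, a step that needs uniformity in $v$. The example does not conflict with \cite[Theorem 1]{sa}, which makes no claim about freezing.
\end{example}

\begin{example}
The fourth-order example of \cite{sa} has all exponents equal to $1/\alpha$, with $\alpha=1.681\times10^{-5}$. This gives $k_1\approx1.25\times10^{19}$. Condition \eqref{eq:robust} asks only for $1/\alpha\geq4+\sqrt{7.5}=6.738\ldots$. The second row of Table~\ref{tab} therefore satisfies both triangular bounds for every plant in Assumption \ref{ass}.
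\end{example}

\section{Proofs of the Main Results}\label{sec:proof}

We first prove the state bounds and settle the low orders. Next we prove the sector bound and its sharpness. The uncertain input gain is treated last.

\subsection{State bounds: Proposition \ref{prop}}

Put $\xi_j=x_j/\ell^{n-j+1}$ and introduce the time $s$ by $ds=dt/\ell$. Let $F$ be the companion matrix of $\chi_\rho$ and $N=\mathrm{diag}(n,\dots,1)$. Then
\[
d\xi/ds=(F-\dot\ell N)\xi+[0,\dots,0,f]^T,
\]
and $\|x\|\leq\max\{1,\tau^{n-1}\}\,\ell\,\|\xi\|$.

Before freezing, the matrix is $F+N$. An eigenvector for an eigenvalue $n-\lambda$ has entries proportional to $(-1)^{j-1}(\lambda)_{j-1}$, and the last row requires $p_\rho(\lambda)=0$. Hence $F+N$ is Hurwitz. The square root $W$ of a quadratic Lyapunov function then satisfies
\begin{equation}\label{eq:W}
dW/ds\leq(-\eta+C_1\phi\ell)W+C_1\phi_0
\end{equation}
with $\eta,C_1>0$. Since $\int\ell\,ds\leq\tau$ during this phase, we get $W\leq e^{C_1\phi\tau}(W(0)+C_1\phi_0/\eta)$, uniformly in $\varepsilon$. As $gu=-\sum_jk_j\xi_j/\gamma_{\min}$, item 1 follows.

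After freezing, the matrix is $F$. If it is Hurwitz, another Lyapunov function satisfies an inequality of the form \eqref{eq:W} with $\ell=\varepsilon$. When $C_1\phi\varepsilon\leq\eta/2$, this $W$ never exceeds the larger of its starting value and $2C_1\phi_0/\eta$. This proves item 2.

Finally, for $f=0$ the flow from time $0$ to $\tau-\varepsilon$ is linear and invertible. If $\chi_\rho$ is unstable, the states with a bounded future form a proper subspace. This proves item 3.

\subsection{Low orders: Theorem \ref{th:fail}}

For $n=1$ we have $k_1=\lambda_1>0$. For $n=2$ we have $k_2=\lambda_1+\lambda_2-1>0$ and $k_1=\lambda_1\lambda_2>0$. For $n=3$, write $\prod_j(s+\lambda_j-2)=s^3+e_1s^2+e_2s+e_3$. This polynomial is Hurwitz, so $e_j>0$ and $e_1e_2>e_3$. Applying $\St$ gives
\[
k_3=e_1+3,\quad k_2=e_2+3e_1+7,\quad k_1=e_3+2e_2+4e_1+8.
\]
These are positive, and
\[
k_2k_3-k_1=(e_1e_2-e_3)+e_2+3e_1^2+12e_1+13>0.
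\]
Thus $\chi$ is Hurwitz.

For $n=4$, fix $a>L$ and take $p=(\lambda^2-2a\lambda+m)^2$ with $m>a^2$. All exponents have real part $a$, and
\begin{align*}
k_4&=4a-6,&k_3&=2m+4a^2-12a+7,\\
k_1&=m^2,&k_2&=(4a-2)m-(2a-1)^2.
\end{align*}
Therefore $k_4k_3k_2-k_2^2-k_4^2k_1=-16m^2+O(m)$, which is negative for large $m$. This determinant is positive for Hurwitz polynomials. By continuity, it is nonnegative when all zeros are in the closed left half-plane. So $\chi$ is unstable.

For $n>4$, multiply this quartic $p$ by $(\lambda-M)^{n-4}$. As $M\to\infty$, the new Stirling transform divided by $(-M)^{n-4}$ converges to the old one. By Hurwitz's theorem on zeros of limits, instability persists for large $M$.

\subsection{A Bernstein inequality}

Let $H$ be a polynomial of degree $n$ with all zeros in the open lower half-plane. The inner product
\[
\langle r_1,r_2\rangle_H=\int_{\mathbb R}\frac{r_1(y)\overline{r_2(y)}}{|H(y)|^2}\,dy
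\]
makes $\mathcal P_{n-1}$ a de Branges space \cite{debranges}. The relation between differentiation in such spaces and the size of $H'/H$ is due to Baranov \cite{baranov}. We need a shifted inequality with constant one, so we give a proof. The doubly stochastic matrix in it is of the kind used by Pereira \cite{pereira} and Malamud \cite{malamud} to compare zeros with critical points.

\begin{lemma}\label{lem:bern}
If $H$ is monic, $c\in\mathbb R\setminus\{0\}$, and $r\in\mathcal P_{n-1}$, then
\[
\|r'-cr\|_H\leq\sup_{\mathbb R}\left|H'/H-c\right|\,\|r\|_H.
\]
\end{lemma}
\begin{IEEEproof}
Write $H=A+iB$ with real polynomials $A,B$, so that $\deg B<\deg A=n$. By the Hermite--Biehler theorem, $A$ has $n$ simple real zeros $a_j$.

We first recall a standard quadrature formula. The rational function $r(y)\overline{r(\bar y)}/(A(y)H(y))$ is $O(y^{-2})$. Its only poles in the closed upper half-plane are at most simple and lie at the $a_j$. Its principal value integral over $\mathbb R$ is therefore $\pi i$ times the sum of these residues. Its real part on $\mathbb R$ is $|r/H|^2$, so
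\begin{equation}\label{eq:quad}
\|r\|_H^2=\pi\sum_j\frac{|r(a_j)|^2}{A'(a_j)B(a_j)}.
\end{equation}
Expand $B/A=\sum_jw_j/(y-a_j)$ and $r/A=\sum_j\eta_j/(y-a_j)$. Then $\|r\|_H^2=\pi\sum_j|\eta_j|^2/w_j$. Since $r$ is arbitrary, all $w_j>0$.

Let $T=d/dy-c$. In the closed upper half-plane $\Im(H'/H)<0$, so $TH=TA+iTB$ has no zeros there. The polynomial $TA$ has $n$ simple real zeros $b_l$, namely the solutions of $\sum_j1/(y-a_j)=c$. The derivation of \eqref{eq:quad} thus applies to $TH$ as well. At each $b_l$,
\[
Tr=A\,(r/A)',\quad TB=A\,(B/A)',\quad (TA)'=A\,(A'/A)'.
\]
Put $M_{lj}=(b_l-a_j)^{-2}/\sum_m(b_l-a_m)^{-2}$. The quadrature formula and the Cauchy--Schwarz inequality give
\[
\|Tr\|_{TH}^2=\pi\sum_l\frac{|\sum_jM_{lj}\eta_j|^2}{\sum_jM_{lj}w_j}
\leq\pi\sum_{l,j}M_{lj}\frac{|\eta_j|^2}{w_j}.
\]
The function $A/((y-a_j)^2\,TA)$ is $O(y^{-2})$. It has residue $1$ at $a_j$, residue $-M_{lj}$ at $b_l$, and no other poles. Hence $\sum_lM_{lj}=1$, and $\|Tr\|_{TH}\leq\|r\|_H$. To finish, note that $\|Tr\|_H\leq\sup_{\mathbb R}|TH/H|\,\|Tr\|_{TH}$.
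\end{IEEEproof}

We also use von Neumann's inequality \cite{vn}: if a Hilbert space operator $D$ satisfies $\|D-c\|\leq R$, then $\|\varphi(D)\|\leq\max_{|w-c|\leq R}|\varphi(w)|$ for every entire $\varphi$. Suppose $\Im\varphi\geq0$ on this disc. Then $\|e^{it\varphi(D)}\|\leq1$ for all $t\geq0$, and differentiating at $t=0$ gives
\begin{equation}\label{eq:vn}
\Im\langle\varphi(D)r,r\rangle\geq0\quad\text{for all }r.
\end{equation}

\subsection{The sector bound: Theorem \ref{th:sector}, item 1}

Put $\mu=\delta/(1+\cos\theta)$. We first show that $q$ has no zero on the closed ray of argument $\theta+\delta$. For this we use only that $d_j>0$ and $\frac12\sum_j1/d_j\leq\mu$.

Suppose that $z_0=|z_0|e^{i(\theta+\delta)}$ is a zero. The monic polynomial $H(y)=e^{-in\theta}p(e^{i\theta}y)$ has zeros $y_j$ with $\Im y_j=-d_j$. After the same rotation, Lemma \ref{lem:factor} gives a monic $r$ of degree $n-1$ with
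\[
yr(y)-H(y)=e^{-i\theta}z_0\,r(y+e^{-i\theta}).
\]
Let $D=d/dy$ on $\mathcal P_{n-1}$. By Taylor's formula,
\begin{equation}\label{eq:eig}
yr-H=\varphi(D)r,\quad \varphi(w)=|z_0|\exp(i\delta+e^{-i\theta}w).
\end{equation}

The function $r/H$ is holomorphic in the closed upper half-plane and equals $1/y+O(y^{-2})$ at infinity. Thus $\int_{-L}^Lr/H\,dy\to-i\pi$ as $L\to\infty$. Since $y|r/H|^2$ is real,
\begin{equation}\label{eq:neg}
\Im\langle yr-H,r\rangle_H=-\lim_{L\to\infty}\Im\int_{-L}^L\overline{r/H}\,dy=-\pi.
\end{equation}

For real $y$, the number $1/(y-y_j)$ lies on the circle with center $-i/(2d_j)$ and radius $1/(2d_j)$. Summing over $j$ gives $|H'/H+i\mu|\leq\mu$ on $\mathbb R$. Take $c=-\mu\tan\theta$. By Lemma \ref{lem:bern},
\[
\|D-c\|\leq R:=\mu+\sqrt{\mu^2+c^2}=\frac{\delta}{\cos\theta}\leq\frac\pi2.
\]
Moreover, $\Im(e^{-i\theta}c)=\mu\sin^2\theta/\cos\theta=R-\delta$. On the disc $|w-c|\leq R$ we therefore have
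\[
0\leq\delta+\Im(e^{-i\theta}w)\leq2R\leq\pi,
\]
so $\Im\varphi\geq0$ there. Now \eqref{eq:vn} and \eqref{eq:eig} contradict \eqref{eq:neg}. The ray is thus free of zeros. Since $q$ is real, so is the whole boundary of $\Sigma(\theta+\delta)$.

Next, replace each $\lambda_j$ by $\kappa\lambda_j$ with $\kappa\geq1$, and call the resulting transform $q^{[\kappa]}$. The distances $d_j$ increase, so the argument applies with the same $\mu$ and $\delta$. Hence no $q^{[\kappa]}$ vanishes on that boundary. As $\kappa\to\infty$, the monic polynomials $\kappa^{-n}q^{[\kappa]}(\kappa z)$ converge to $p(z)$, whose zeros lie in $\Sigma(\theta)$. By continuity, all zeros remain in $\Sigma(\theta+\delta)$ down to $\kappa=1$.

Finally, $\frac\pi2-\theta\leq\frac\pi2\cos\theta$ by concavity. So \eqref{eq:test} implies the hypothesis on $\delta$, and it places the zeros of $q$ in the open right half-plane.

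\subsection{Real exponents and sharpness}

For positive exponents with $\sum_j1/\lambda_j=\sigma$, formula \eqref{eq:delta} gives $\theta+\delta=\psi(\theta)$, where
\[
\psi(\theta)=\theta+\frac\sigma2\cot\frac\theta2.
\]
If $\sigma\leq\sigma_*$, then $\psi(\theta_*)\leq\theta_*+\sin\theta_*=\pi/2$. This proves the first assertion of Theorem \ref{th:real}.

For the converse statements, fix $0<\sigma<4$ and define $\vartheta\in(0,\pi)$ by $\sigma=4\sin^2(\vartheta/2)$. On $[\vartheta,\pi]$, the function $\psi$ increases strictly from $\vartheta+\sin\vartheta$ to $\pi$. Put
\[
\Psi(v)=v\exp\frac{\sigma}{1-v}.
\]
Direct calculation gives
\begin{equation}\label{eq:Psi}
\Psi(e^{i\theta})=e^{\sigma/2}e^{i\psi(\theta)},\qquad\Psi'(e^{i\vartheta})=0.
\end{equation}
Up to a constant factor, $\Psi$ is the map in Biane's description of free unitary Brownian motion \cite{biane}, where the angle $\vartheta+\sin\vartheta$ also appears. No result of that theory is needed here.

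For $m\geq1$, let $a=m/\sigma$, $q_m=\St[(\lambda-a)^m]$, and
\[
U_m(\zeta)=\zeta+\zeta\,\frac{q_m'(a\zeta)}{q_m(a\zeta)}.
\]

\begin{lemma}\label{lem:limit}
The zeros of $q_m$ have modulus at most $2ae^\sigma$. Suppose that, for infinitely many $m$, they all lie in $\overline{\Sigma(\beta)}$, where $0<\beta<\pi$. Along these $m$, the functions $U_m$ converge locally uniformly on
\[
G=\mathbb C\setminus\{\zeta\in\overline{\Sigma(\beta)}:|\zeta|\leq2e^\sigma\}.
\]
The limit $U$ satisfies $U(\Psi(v))=v$ in a neighborhood of $e^{i\theta}$ whenever $\theta\in[\vartheta,\pi]$ and $\psi(\theta)>\beta$.
\end{lemma}
\begin{IEEEproof}
Give $\mathcal P_{m-1}$ the norm $\|\sum_jr_j(\lambda-a)^j\|_a=\sum_j|r_j|a^j$. Differentiation has norm at most $\sigma$, so $\|r\|_a\leq e^\sigma\|r(\cdot+1)\|_a$. For a zero $z_0$ of $q_m$, equation \eqref{eq:factor} gives
\[
|z_0|\,\|r(\cdot+1)\|_a=\|\lambda r-(\lambda-a)^m\|_a\leq2a\|r\|_a.
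\]
This proves the first assertion. If $a\zeta_j$ are the zeros, then $U_m=\zeta+\frac\sigma m\sum_j\zeta/(\zeta-\zeta_j)$. So the $U_m$ under consideration are locally uniformly bounded on the connected set $G$.

We identify the limit far out on the positive axis. On $(1,\infty)$, the function $\Psi$ is increasing and unbounded, and $\Psi(v)<v$. Take $v>1$ with $\zeta=\Psi(v)>4e^\sigma$. By \eqref{eq:poisson},
\[
U_m(\zeta)=\frac{\sum_l(l/a)\,t_l}{\sum_lt_l},\qquad t_l=(l-a)^m\frac{(a\zeta)^l}{l!}.
\]
For $l>a$, the terms are positive and
\[
\frac{t_{l+1}}{t_l}=\Big(1+\frac1{l-a}\Big)^m\frac{a\zeta}{l+1}.
\]
This ratio decreases in $l$. It tends to $\zeta/\Psi(w)$ when $m\to\infty$ and $l/a\to w>1$. Given a small $\eta>0$, there is therefore $\kappa>1$ such that, for large $m$, the ratio is at least $\kappa$ for $a<l\leq(v-\eta)a$ and at most $1/\kappa$ for $l\geq(v+\eta)a$. For $l\leq a$ we have $|t_l|\leq t_{\lceil2a\rceil}$, because $a\zeta\geq\lceil2a\rceil$. Since $v>4$, the terms with $|l/a-v|>2\eta$ contribute an exponentially small fraction of both sums. Hence $U_m(\zeta)\to v$.

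Vitali's theorem now gives convergence on $G$. By the identity theorem, $U(\Psi(v))=v$ on the component of $\{v\neq1:\Psi(v)\in G\}$ that contains all large $|v|$. This component contains $(-\infty,-1]$, where $\Psi$ is negative. By \eqref{eq:Psi} and the monotonicity of $\psi$, it also contains the arc $\{e^{it}:\theta\leq t\leq\pi\}$.
\end{IEEEproof}

\emph{Second assertion of Theorem \ref{th:real}.} Let $\sigma_*<\sigma<4$, so that $\psi(\vartheta)>\pi/2$. If the assertion fails for infinitely many orders, Lemma \ref{lem:limit} applies with $\beta=\pi/2$. Then $U(\Psi(v))=v$ near $e^{i\vartheta}$, which contradicts $\Psi'(e^{i\vartheta})=0$. For $\sigma\geq4$, the gain $k_n=n^2/\sigma-\binom n2$ is negative for large $n$, so $\chi$ is again unstable.

\emph{Item 2 of Theorem \ref{th:sector}.} Choose $\sigma>0$ with $\beta<\psi(\theta)<\theta+\delta_0$. Since $\delta_0\leq\sin\theta$, we have $\sigma<4\sin^2(\theta/2)$, that is, $\vartheta<\theta$. Choose $\vartheta<\theta_1<\theta_2<\theta$ so close to $\theta$ that $\psi(\theta_1)>\beta$ and $\psi(\theta_1)-\theta_1<\delta_0$. By item 1 with the angle $\theta_1$, the zeros of every $q_m$ lie in $\Sigma(\psi(\theta_1))$. Thus Lemma \ref{lem:limit} applies with this sector.

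Put $v=e^{i\theta_2}$, $n=m+2$, and
\[
p(\lambda)=(\lambda-a)^m(\lambda-av)(\lambda-a\bar v).
\]
The exponents lie in $\Sigma(\theta)$, and $\delta\to\psi(\theta)-\theta<\delta_0$. In \eqref{eq:poisson}, multiplying $p$ by $\lambda$ amounts to applying $z\,d/dz$. Consequently
\[
\frac{q(a\zeta)}{a^2q_m(a\zeta)}=(U_m-v)(U_m-\bar v)+\frac{\zeta U_m'}{a}.
\]
On $G$ this converges locally uniformly to $(U-v)(U-\bar v)$. The limit vanishes at $\Psi(v)$ but not identically. By Hurwitz's theorem, $q$ has a zero whose argument tends to $\psi(\theta_2)>\beta$.

\subsection{Uncertain input gain: Theorem \ref{th:robust}}

Put $R_n=\sqrt{(n+1)(2n+1)/6}$ and assume \eqref{eq:robust}. For $\lambda=n+i\omega$, the arithmetic--geometric mean inequality gives
\[
|(\lambda)_n|^2=\prod_{j=1}^n(j^2+\omega^2)\leq(R_n^2+\omega^2)^n\leq|p(\lambda)|^2.
\]
By the maximum principle, $|(\lambda)_n|\leq|p(\lambda)|$ whenever $\Re\lambda\leq n$. In that half-plane, $|p_\rho|\geq\rho|p|-(\rho-1)|p|>0$.

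Also, $\sum_j1/\lambda_j<(1+1/\sqrt3)^{-1}<\sigma_*$, so $\chi$ is Hurwitz by Theorem \ref{th:real}. The same maximum principle argument shows that every $\chi_\rho$ is Hurwitz, once we prove Kalman's return difference inequality \cite{kalman}
\begin{equation}\label{eq:kalman}
|\chi(i\omega)|\geq|\omega|^n,\qquad\omega\in\mathbb R.
\end{equation}
We show that $|\chi(i\omega)|^2$, a monic polynomial in $\omega^2$, has nonnegative coefficients. For a finite real list $y$, define the complete symmetric polynomials by $\sum_mh_m(y)t^m=\prod_j(1-y_jt)^{-1}$.

\begin{lemma}\label{lem:h}
Let $m\geq1$ and $M\geq0$. If all $y_j\geq-M$ and $\sum_jy_j\geq M(m-1)/2$, then $h_m(y)\geq0$.
\end{lemma}
\begin{IEEEproof}
We use induction on $m$, for all lists at once. We have $h_0=1$, and the case $m=1$ is immediate. For $m\geq2$, differentiating the generating function gives
\[
mh_m(y)=\Big(\sum_jy_j\Big)h_{m-1}(y)+\sum_jy_j^2\,h_{m-2}(y,y_j).
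\]
The extended list $(y,y_j)$ has sum at least $M(m-3)/2$. So every term on the right is nonnegative.
\end{IEEEproof}

Let $\Gamma_\nu$ be the coefficient of $\omega^{2\nu}$ in $|\chi(i\omega)|^2=q(i\omega)q(-i\omega)$. Multiply \eqref{eq:poisson} at $z$ and at $-z$. The exponentials cancel, and we obtain
\[
\Gamma_\nu=\sum_{j=-\nu}^{\nu}\frac{(-1)^jQ(j^2)}{(\nu+j)!\,(\nu-j)!},\quad
Q(w)=\prod_{l=1}^n\big((\lambda_l-\nu)^2-w\big).
\]
For $1\leq j\leq\nu$, the product of $j^2-l^2$ over $l\in\{0,\dots,\nu\}\setminus\{j\}$ equals $\frac12(-1)^{\nu-j}(\nu+j)!(\nu-j)!$. For $j=0$ the factor $\frac12$ is absent. Hence $\Gamma_\nu$ is a signed divided difference:
\begin{equation}\label{eq:dd}
\Gamma_\nu=(-1)^\nu Q[0^2,1^2,\dots,\nu^2].
\end{equation}

Clearly $\Gamma_0\geq0$. Fix $1\leq\nu<n$, and put $L=(n-\nu+R_n)^2$ and $y_j=L-j^2$ for $0\leq j\leq\nu$. By \eqref{eq:robust}, $Q$ is a nonnegative combination of the powers $(L-w)^l$ with $l\leq n$. Such a power contributes $h_{l-\nu}(y)$ to \eqref{eq:dd} if $l\geq\nu$, and zero otherwise. Now $y_j\geq-\nu^2$. Since $R_n^2\geq\nu(2\nu+1)/6$ and $2R_n\geq\nu$,
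\[
\sum_jy_j=(\nu+1)\Big(L-\frac{\nu(2\nu+1)}6\Big)\geq\nu^2(n-\nu).
\]
Lemma \ref{lem:h} with $M=\nu^2$ gives $h_m(y)\geq0$ for all $m\leq n-\nu$. Thus $\Gamma_\nu\geq0$, which proves \eqref{eq:kalman} and the first part of the theorem.

For the converse, let all exponents equal $cn$, and let $n\zeta_j$ be the zeros of $q$. By Lemma \ref{lem:limit} with $\sigma=1/c$, the $\zeta_j$ are bounded uniformly in $n$. Put $m_l=\frac1n\sum_j\zeta_j^l$. Since $k_n=cn^2-\binom n2$, we have $m_1\to c-\frac12>0$. Identity \eqref{eq:dd} does not depend on \eqref{eq:robust}, and for $\nu=n-1$ it gives
\[
n^3m_2=\Gamma_{n-1}=n\Big((cn-n+1)^2-\frac{(n-1)(2n-1)}6\Big).
\]
Hence $m_2\to(c-1)^2-\frac13<0$.

For $s=n/w$ with $w$ small, we have $\chi(s)/s^n=e^{nK_n(w)}$, where
\[
K_n(w)=\frac1n\sum_j\log(1+\zeta_jw)=m_1w-\frac{m_2}2w^2+O(|w|^3)
\]
uniformly in $n$. Along the curve $w=\eta^3+i\eta$,
\[
\Re K_n=\tfrac12m_2\eta^2+O(\eta^3),\qquad\Im K_n=m_1\eta+O(\eta^3).
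\]
Fix a small $\eta_0>0$. For large $n$, we have $\Re K_n<0$ for all $\eta\in(0,\eta_0]$, and $n\Im K_n$ takes the value $2\pi$ in this interval. At that point $\Re s>0$ and $\kappa:=\chi(s)/s^n\in(0,1)$. Therefore $\chi_\rho(s)=0$ for $\rho=1/(1-\kappa)>1$.

\section{Conclusions}

A triangularly stable loop of order four or more can be destabilized by freezing its gains, however late this is done. For the linear-decay controller, explicit conditions on the assigned exponents rule this out. With real exponents, the constant $0.6527\ldots$ for a known input gain and the slope $1+1/\sqrt3$ for an uncertain one are optimal as the order grows. The conditions are sufficient, and they are not claimed to be necessary at a fixed order. Complex exponents under an uncertain input gain, and smooth saturation of the gains in place of a single switch, remain to be studied.

\begin{thebibliography}{99}
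\bibitem{song} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, pp. 243--251, 2017.
\bibitem{sa} A. Shakouri and N. Assadian, ``Prescribed-time control with linear decay for nonlinear systems,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 313--318, 2022, arXiv:2104.07147.
\bibitem{aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich, and D. G\'omez-Guti\'errez, ``On inherent limitations in robustness and performance for a class of prescribed-time algorithms,'' \emph{Automatica}, vol. 158, 111284, 2023.
\bibitem{zhou} B. Zhou, ``Finite-time stabilization of linear systems by bounded linear time-varying feedback,'' \emph{Automatica}, vol. 113, 108760, 2020.
\bibitem{zhoushi} B. Zhou and Y. Shi, ``Prescribed-time stabilization of a class of nonlinear systems by linear time-varying feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 12, pp. 6123--6130, 2021.
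\bibitem{chitour} Y. Chitour, R. Ushirobira, and H. Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' \emph{SIAM J. Control Optim.}, vol. 58, no. 2, pp. 1022--1048, 2020.
\bibitem{frozen} A. Shakouri, ``On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems,'' \emph{Automatica}, vol. 140, 110173, 2022, arXiv:2112.12120.
\bibitem{limits} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{brenti} F. Brenti, ``Unimodal, log-concave and P\'olya frequency sequences in combinatorics,'' \emph{Mem. Amer. Math. Soc.}, vol. 81, no. 413, 1989.
\bibitem{jkm} J. Jalowy, Z. Kabluchko, and A. Marynych, ``Zeros and exponential profiles of polynomials II: Examples,'' arXiv:2509.11248, 2025.
\bibitem{cardon} D. A. Cardon, T. Forg\'acs, A. Piotrowski, E. Sorensen, and J. C. White, ``On zero-sector reducing operators,'' arXiv:1802.02641, 2018.
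\bibitem{debranges} L. de Branges, \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall, 1968.
\bibitem{baranov} A. D. Baranov, ``On estimates of the $L^p$-norms of derivatives in spaces of entire functions,'' \emph{Zap. Nauchn. Sem. POMI}, vol. 303, pp. 5--33, 2003.
\bibitem{pereira} R. Pereira, ``Differentiators and the geometry of polynomials,'' \emph{J. Math. Anal. Appl.}, vol. 285, pp. 336--348, 2003.
\bibitem{malamud} S. M. Malamud, ``Inverse spectral problem for normal matrices and the Gauss--Lucas theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 357, pp. 4043--4064, 2005.
\bibitem{vn} J. von Neumann, ``Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes,'' \emph{Math. Nachr.}, vol. 4, pp. 258--281, 1951.
\bibitem{biane} P. Biane, ``Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems,'' \emph{J. Funct. Anal.}, vol. 144, pp. 232--286, 1997.
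\bibitem{kalman} R. E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol. 86, pp. 51--60, 1964.
\end{thebibliography}

\end{document}
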